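# A Square-Root Limit on the Decay Rate of Disturbance Observer-based and Other Linear Controllers for Slender Planar Manipulators with Loop Delay

Claude

*Autonomous unpublished manuscript*

*Abstract* — This paper determines how fast a fixed linear controller can make a planar manipulator settle when the loop contains a delay $T$. The manipulator is horizontal and frictionless, with $n\ge2$ slender rigid links, unrestricted revolute joints and no rotor inertia. Performance is measured by the decay rate of the linearized loop at the worst set point. Let $\kappa$ be the smallest spread of the nominal-to-actual inertia ratio that a constant nominal inertia matrix can achieve, and let $\kappa\ge9$. The conventional acceleration-based controller, with a first-order Disturbance Observer (DOb) and scalar gains, has a best rate of order $1/(T\kappa)$, even when its full nominal inertia matrix is optimized. An explicit second-order DOb raises this to order $1/(T\sqrt\kappa)$. The main theorem shows that no posture-independent Linear Time-Invariant (LTI) controller, whatever its order or coupling, exceeds this by more than a constant factor. The constant is large, but it does not depend on the number, masses or lengths of the links. For two links, the optimal rate is $(1+o(1))/(T\sqrt\kappa)$ as $\kappa\to\infty$.

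## I. INTRODUCTION

Acceleration-Based Control (ABC) replaces the posture-dependent inertia of a robot with a constant nominal matrix and lets a DOb compensate for the difference [1]. Sariyildiz, Sekiguchi, Nozaki, Ugurlu and Ohnishi [2] analyzed this scheme for manipulators and tested it on a planar arm. They concluded that stability improves with the observer bandwidth and with the nominal inertia matrix, including its non-diagonal entries. They also noted that noise and sampling restrict both choices. How much can the best tuning achieve, and could a different fixed controller achieve more?

Limits of DOb design have mainly been studied for a single axis. They include bandwidth constraints due to velocity filtering [3], delay [4] and sampling [5]. More recently, the time constant of a scalar filter of fixed shape has been optimized globally under parametric uncertainty [6].

The closest results that cover all LTI controllers come from the gain margin theory of Tannenbaum and Khargonekar [7], [8]. That theory gives a square-root law for the convergence rate of optimization algorithms [9], [10]. Its converse part uses a scalar gain that sweeps a whole interval. The inertia of a manipulator is instead a structured matrix function of the posture, and a coupled controller may exploit that structure. This leads to spectral interpolation problems [11]. In fact, the spread of a matrix family does not by itself limit the decay rate (*Remark 1*).

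This paper proves that the geometry of a slender planar arm enforces a square-root law. The model is given in Section II. Let $\sigma^\star$ be the best worst-posture local decay rate over all posture-independent LTI controllers. Let $\sigma_1$ be the best such rate of the controller in [2] with scalar gains. For $\kappa\ge9$,

$$\frac1{20\kappa}\le\sigma_1T\le\frac3\kappa,\qquad\qquad \frac1{\sqrt\kappa}\le\sigma^\star T\le\frac{3\cdot10^5}{\sqrt\kappa}.\tag{1}$$

*Theorem 1* gives bounds on $\sigma^\star$ that are numerically useful for small $n$ and asymptotically exact for $n=2$. *Theorem 2*, the main result, removes the dependence on $n$. Its proof shows that a fast controller can exist only if a certain ratio of inertia determinants varies slowly with the posture. It then finds a zigzag of amplitude at most $\kappa^{-1/2}$ that changes this ratio by a fixed amount. *Theorem 3* treats the conventional controller. *Theorem 4* shows that one more filter state per joint attains the optimal order. To the author's knowledge, no converse of this kind was previously available for manipulators.

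Section II describes the inertia matrix. Section III defines the controllers and the decay rate. Section IV proves the theorems, Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

Consider a serial arm with $n\ge2$ unrestricted revolute joints in a horizontal plane:

$$\mathbf M(\mathbf q)\ddot{\mathbf q}+\mathbf C(\mathbf q,\dot{\mathbf q})\dot{\mathbf q}=\boldsymbol\tau(t-T),\qquad T>0.\tag{2}$$

Link $k$ has length $l_k>0$, mass $m_k>0$ and centroidal inertia $I_k\ge0$. Its center of mass lies on its axis, at distance $\gamma_kl_k$ from its proximal joint, with $0<\gamma_k\le1$. Every link is assumed to be *slender*, meaning that

$$d_k:=m_k\gamma_k(1-\gamma_k)-I_k/l_k^2\ge0.\tag{3}$$

Any distribution of mass along the link satisfies Eq. (3), because then $l_k^2d_k=\int x(l_k-x)\,dm$. Tapered rods, point masses at the joints and a point payload at the tip are thus included.

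Below, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_*$ is the sum of singular values. Inequalities between symmetric matrices are in the semidefinite order.

Let $\theta_k=q_1+\dots+q_k$, and define the constant invertible matrix $\mathbf W$ by $(\mathbf W\dot{\mathbf q})_k=l_k\dot\theta_k$. Put $b_k=m_k\gamma_k+\sum_{i>k}m_i$ and

$$\mathbf A=\big[b_{\max(i,k)}\big]_{i,k}-\mathrm{Diag}\{d_k\},\qquad \mathbf Z=\mathrm{Diag}\{(-1)^k\},\qquad\boldsymbol\Theta=\mathrm{Diag}\{\theta_k\}.$$

*Property 1:* Summing the kinetic energies of the links gives $\mathbf M(\mathbf q)=\mathbf W^\top\mathbf A(\boldsymbol\theta)\mathbf W$, where

$$\mathbf A(\boldsymbol\theta)=\big[A_{ik}\cos(\theta_i-\theta_k)\big]=\cos\boldsymbol\Theta\,\mathbf A\cos\boldsymbol\Theta+\sin\boldsymbol\Theta\,\mathbf A\sin\boldsymbol\Theta.\tag{4}$$

The matrix $\mathbf A$ is positive definite and has positive entries. For $1\le j<n$, its block with rows $>j$ and columns $\le j$ has rank one.

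*Property 2:* On the zigzag postures $\theta_k=(-1)^kt$,

$$\mathbf A(\boldsymbol\theta)=\cos^2t\;\mathbf A+\sin^2t\;\mathbf{ZAZ}.$$

These postures therefore trace a line segment of inertia matrices from the stretched arm to the folded arm. Define

$$\kappa=\max_{\mathbf y\ne\mathbf 0}\frac{\mathbf y^\top\mathbf A\mathbf y}{\mathbf y^\top\mathbf{ZAZ}\mathbf y},\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{5}$$

Replacing $\mathbf y$ by $\mathbf{Zy}$ shows that the minimum of the quotient is $1/\kappa$. Since $\mathbf A\neq\mathbf{ZAZ}$, we have $\kappa>1$.

For a symmetric positive definite nominal inertia $\mathbf M_{\mathbf n}$, let $\alpha_{\min}$ and $\alpha_{\max}$ be the extreme eigenvalues of $\mathbf M(\mathbf q)^{-1}\mathbf M_{\mathbf n}$ over all postures. The ratio $\alpha_{\max}/\alpha_{\min}$ is called the *spread*. The next property applies Bauer's optimal scaling argument [12].

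*Property 3:* Every $\mathbf M_{\mathbf n}$ has spread at least $\kappa$. There is an $\mathbf M_{\mathbf n}^\star$ such that $\mathbf M(\mathbf q)\le\mathbf M_{\mathbf n}^\star\le\kappa\mathbf M(\mathbf q)$ for all $\mathbf q$.

*Proof:* The first claim follows from $\alpha_{\min}\mathbf A\le\mathbf W^{-\top}\mathbf M_{\mathbf n}\mathbf W^{-1}\le\alpha_{\max}\mathbf{ZAZ}$.

For the second, write $\mathbf A=\mathbf B-\mathbf D_0$ with $\mathbf D_0=\mathrm{Diag}\{d_k\}$. Then $\mathbf B=\mathbf E^\top\mathrm{Diag}\{b_k-b_{k+1}\}\mathbf E$, where $\mathbf E$ is the lower triangular matrix of ones and $b_{n+1}=0$. The differences $b_k-b_{k+1}$ are positive and $\mathbf{ZE}^{-1}\mathbf Z$ has nonnegative entries. Hence $\mathbf J=\mathbf{ZB}^{-1}\mathbf Z$ has nonnegative entries. Since $\mathbf 0\le\mathbf D_0<\mathbf B$, the series $\mathbf{ZA}^{-1}\mathbf Z=\sum_{k\ge0}(\mathbf{JD}_0)^k\mathbf J$ converges and has nonnegative entries.

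Thus $\mathbf{ZA}^{-1}\mathbf{ZA}$ has positive entries, and its largest eigenvalue $\kappa$ has a positive eigenvector $\mathbf v$. Let $\mathbf D=\mathrm{Diag}\{(\mathbf{Av})_k/v_k\}$. The nonnegative matrices $\mathbf D^{-1}\mathbf A$ and $\mathbf{ZA}^{-1}\mathbf{ZD}$ have the positive eigenvector $\mathbf v$, so their spectral radii are $1$ and $\kappa$. This gives $\mathbf D/\kappa\le\mathbf A\le\mathbf D$. As $\mathbf D$ is diagonal, Eq. (4) gives the same bounds for $\mathbf A(\boldsymbol\theta)$. Take $\mathbf M_{\mathbf n}^\star=\mathbf W^\top\mathbf{DW}$. Q.E.D.

## III. POSITION CONTROL WITH LOOP DELAY

### A. Posture-Independent LTI Controllers

Near rest at a set point $\mathbf q$, the linearized position error obeys $\mathbf M(\mathbf q)\ddot{\mathbf e}(t)=\boldsymbol\tau(t-T)$. For $\sigma>0$, let $\mathbb H_\sigma=\{s:\operatorname{Re}s>-\sigma\}$. A *controller* is a relation

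$$\mathbf X(s)\boldsymbol\tau=-\mathbf Y(s)\mathbf e,\tag{6}$$

where the $n\times n$ matrices $\mathbf X,\mathbf Y$ are analytic in $\mathbb H_\sigma$, real for real $s$, and independent of $\mathbf q$. It is required that $\mathbf X(x)$ be invertible for large real $x$, with $\mathbf X(x)^{-1}\mathbf Y(x)=O(x^2)$ as $x\to+\infty$.

Left coprime polynomial matrices give every finite-dimensional LTI controller driven by position, velocity and acceleration. The definition also allows internal delays and irrational filters.

The controller *has rate* $\sigma$ if the characteristic function

$$\chi(\mathbf q,s)=\det\big(s^2\mathbf X(s)\mathbf M(\mathbf q)+e^{-sT}\mathbf Y(s)\big)\tag{7}$$

has no zero in $\mathbb H_\sigma$ for any $\mathbf q$. The supremum of the achievable rates is $\sigma^\star$.

For a controller with rate $\sigma$, the matrix $\mathbf Y(0)$ is invertible. Moreover, as $x\to+\infty$,

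$$x^2\mathbf X(x)\mathbf M+e^{-xT}\mathbf Y(x)=x^2\mathbf X(x)\big(\mathbf M+O(e^{-xT})\big),\tag{8}$$

where the error term does not depend on $\mathbf M$.

### B. Acceleration-based Controller

At a fixed set point, the ABC law with observer filter $Q(s)$ is

$$\boldsymbol\tau=-\mathbf M_{\mathbf n}(K_Ds+K_P)\mathbf e+Q(s)\big(\boldsymbol\tau-\mathbf M_{\mathbf n}s^2\mathbf e\big).$$

The gains $K_D,K_P$ are positive scalars, as in the simulations and experiments of [2]. Equivalently,

$$\boldsymbol\tau=-k(s)\mathbf M_{\mathbf n}\mathbf e,\qquad k(s)=\frac{s^2+K_Ds+K_P}{1-Q(s)}-s^2.\tag{9}$$

Write $k=Y/X$ with scalar $X,Y$. Then $\chi$ equals $\det\mathbf M(\mathbf q)$ times the product of the factors

$$s^2X(s)+\alpha e^{-sT}Y(s)\tag{10}$$

over the eigenvalues $\alpha$ of $\mathbf M(\mathbf q)^{-1}\mathbf M_{\mathbf n}$. With $\mathbf M_{\mathbf n}^\star$, all these eigenvalues lie in $[1,\kappa]$.

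The conventional filter $Q=g/(s+g)$ gives $X=s$ and $Y=k_2s^2+k_1s+k_0$, where $k_2=g+K_D$, $k_1=K_P+gK_D$ and $k_0=gK_P$. The supremum of its rates over all $g,K_D,K_P>0$ and all symmetric positive definite $\mathbf M_{\mathbf n}$ is $\sigma_1$.

## IV. DECAY RATE ANALYSIS

The delay enters the general bounds through a classical fact.

**Lemma 1:** Let $h$ be analytic in $\mathbb H_\sigma$ with $|h|\le1$, and let $h(x)=O(e^{-xT})$ as $x\to+\infty$. Then $|h(s)|\le e^{-T(\operatorname{Re}s+\sigma)}$.

**Proof:** The function $e^{sT}h(s)$ has exponential type. It is bounded on the line $\operatorname{Re}s=-\sigma+\varepsilon$ and on the real ray to the right of that line. The Phragmén–Lindelöf principle, applied in the two quadrants, shows that it is bounded in the half-plane. It is therefore bounded by its boundary bound $e^{T(\varepsilon-\sigma)}$. Let $\varepsilon\to0$. Q.E.D.

The first theorem applies the conformal mapping idea of [7], [8] to the segment in *Property 2*.

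**Theorem 1:** Every arm of Section II satisfies

$$\frac1{\sqrt\kappa}\le\frac12\ln\frac1r\le\sigma^\star T\le\frac{r^{-2n}-1}{8}.\tag{11}$$

In particular, for $n=2$, $\sigma^\star T\sqrt\kappa\to1$ as $\kappa\to\infty$.

**Proof:** *Upper bound.* Let a controller have rate $\sigma$, and put $\mathbf M_\pm=\frac12\mathbf W^\top(\mathbf A\pm\mathbf{ZAZ})\mathbf W$. By *Property 2*, $\mathbf M_++c\mathbf M_-$ is an inertia matrix of the arm for every $c\in[-1,1]$. Hence

$$\mathbf R(s)=\big(s^2\mathbf{XM}_++e^{-sT}\mathbf Y\big)^{-1}s^2\mathbf{XM}_-$$

is analytic in $\mathbb H_\sigma$, and $\mathbf I+c\mathbf R(s)$ is invertible for these $c$. The spectrum of $\mathbf R(s)$ thus lies in $\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$.

At the origin, $\mathbf R(s)=O(s^2)$. By Eq. (8), $\mathbf R(x)=\mathbf M_+^{-1}\mathbf M_-+O(e^{-xT})$. The limit has real spectrum, with extreme eigenvalues $\pm\rho$, where $\rho=(\kappa-1)/(\kappa+1)$.

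The odd function $\varphi(\lambda)=\lambda/(1+\sqrt{1-\lambda^2})$ maps $\Omega$ onto the unit disc, and $\varphi(\rho)=r$. Using the holomorphic functional calculus, define

$$\mathcal B=\frac{r^2-\varphi^2}{1-r^2\varphi^2},\qquad h(s)=\det\mathcal B(\mathbf R(s)).$$

Then $h$ is analytic and $|h|<1$. Since $\mathcal B$ is even, $h(s)=r^{2n}+O(s^4)$ at the origin. Since $\mathcal B(\lambda)$ is divisible by $(\rho-\lambda)(\rho+\lambda)$ and each of $\det(\rho\mathbf I\mp\mathbf R(x))$ is $O(e^{-xT})$, we have $h(x)=O(e^{-2xT})$.

By *Lemma 1* with $2T$, the function $e^{2T(s+\sigma)}h(s)$ is bounded by one. In the variable $z=s/(s+2\sigma)$, which maps $\mathbb H_\sigma$ onto the unit disc, this function is

$$\sum_kh_kz^k=r^{2n}\exp\Big(2\sigma T\frac{1+z}{1-z}\Big)+O(z^4).$$

The exponent has nonnegative Taylor coefficients. Therefore $h_0\ge r^{2n}(1+2\sigma T)$ and $h_1,h_2,h_3\ge4r^{2n}\sigma T$. Fejér means do not increase the supremum norm, so

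$$1\ge h_0+\tfrac34h_1+\tfrac12h_2+\tfrac14h_3\ge r^{2n}(1+8\sigma T).$$

*Lower bound.* Let $\sigma>0$ satisfy $e^{-2\sigma T}>r$. For $\omega>0$, put

$$F(p)=\frac{\omega}{p+\omega}\,e^{-Tp-\nu/p},\qquad \nu=\sigma^2\Big(T+\frac1{\sigma+\omega}\Big).$$

Then $|F|<1$ for $\operatorname{Re}p>0$, and $F'(\sigma)=0$. Also $F(\sigma)\to e^{-2\sigma T}$ as $\omega\to\infty$, so $\omega$ can be fixed with $F(\sigma)>r$. The function $f(s)=rF(s+\sigma)/F(\sigma)$ satisfies $|f|<1$ in $\mathbb H_\sigma$ and $f=r+O(s^2)$. Take $\mathbf X=X\mathbf I$ and $\mathbf Y=Y\mathbf M_{\mathbf n}^\star$, with

$$X=\frac{\kappa(1-f)^2-(1+f)^2}{s^2},\qquad Y=4e^{sT}f.$$

Both are analytic because $(1+r)/(1-r)=\sqrt\kappa$. Moreover, $Y/X=O(|s|)$ for large $\operatorname{Re}s$. Eq. (10) becomes

$$(\kappa-\alpha)(1-f)^2+(\alpha-1)(1+f)^2.$$

This is nonzero for $\alpha\in[1,\kappa]$, since $(1+f)/(1-f)$ has positive real part. The controller therefore has rate $\sigma$.

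The remaining claims follow from $\ln(1/r)=2\operatorname{artanh}\kappa^{-1/2}$. Q.E.D.

**Remark 1:** A large spread alone does not imply an upper bound. Consider the abstract family of all rotations of $\mathrm{Diag}\{1,\kappa\}$, whose least spread is $\kappa$. Put $U(s)=\exp\big((1-e^{-sT})^2\ln\kappa\big)$ and

$$\mathbf X=\frac{U-1}{(\kappa-1)s^2}\mathbf I,\qquad\mathbf Y=\frac{e^{sT}(\kappa-U)}{\kappa-1}\mathbf I.$$

This controller belongs to the class of Eq. (6), and $\chi=U$ has no zeros at all. A converse must therefore use more of the arm's structure.

For fixed $n$, the upper bound in Eq. (11) is asymptotic to $n/(2\sqrt\kappa)$. It leaves open the possibility that coupling many joints gives a large improvement. The main theorem excludes this.

**Theorem 2:** Every arm of Section II with $\kappa\ge9$ satisfies $\sigma^\star T\le3\cdot10^5/\sqrt\kappa$.

The proof uses three lemmas. Fix $1\le j<n$ and $\boldsymbol\eta\in\{-1,0,1\}^n$, and consider the postures

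$$\theta_k(t,\psi)=\begin{cases}t\eta_k,&k\le j,\\ t\eta_k+\psi,&k>j.\end{cases}$$

Here $\psi$ bends one joint, while $t$ may bend all of them. Define

$$\Phi(t)=\ln\frac{\det\mathbf A(\boldsymbol\theta(t,\pi/2))}{\det\mathbf A(\boldsymbol\theta(t,0))}.\tag{12}$$

**Lemma 2:** If some controller has rate $\sigma$, then for all $j$, $\boldsymbol\eta$, real $t$ and $p>0$,

$$|\Phi(t)-\Phi(0)|\le32\operatorname{artanh}(e^{-p})+\frac{2\pi p|t|}{\sigma T}.\tag{13}$$

**Proof:** Evaluate $\chi$ on the postures above, and set

$$f(t,s)=\int_0^{\pi/2}\frac{\partial_\psi\chi}{\chi}\,d\psi,\qquad t\in\mathbb R,\ s\in\mathbb H_\sigma.$$

This function is jointly continuous, periodic in $t$ and analytic in $s$. It satisfies $f(t,0)=0$.

*Step 1: a bound independent of $n$.* By *Property 1*, the inertia matrix has the form $\mathbf P_0+e^{\mathrm i\psi}\mathbf P_1+e^{-\mathrm i\psi}\overline{\mathbf P}_1$, where $\mathbf P_0,\mathbf P_1$ depend only on $t$ and $\operatorname{rank}\mathbf P_1\le2$. Thus $\chi$ is a trigonometric polynomial of degree at most two in $\psi$.

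With $\zeta=\tan(\psi/2)$, the function $(1+\zeta^2)^2\chi$ is a polynomial of degree at most four with no real zero. The argument of each linear factor changes by less than $\pi$ on $[0,1]$. Hence

$$|\operatorname{Im}f(t,s)|<4\pi.\tag{14}$$

*Step 2: the delay.* Eq. (8) gives $f(t,x)=\Phi(t)+O(e^{-xT})$. Since $\Phi$ is real, Eq. (14) shows that $\tanh((f-\Phi)/16)$ takes values in the unit disc. By *Lemma 1*,

$$|f(t,x)-\Phi(t)|\le16\operatorname{artanh}\big(e^{-T(x+\sigma)}\big),\qquad x\ge0.\tag{15}$$

*Step 3: continuation to complex postures.* This step is a Bernstein–Walsh argument of the kind used for separately analytic functions [13]. With $z=s/(s+2\sigma)$, write $f(t,s)=\tilde f(t,z)=\sum_ka_k(t)z^k$. Near $s=0$,

$$f(t,s)=\Big[\operatorname{tr}\ln\big(\mathbf I+s^2e^{sT}\mathbf Y^{-1}\mathbf{XM}\big)\Big]_{\psi=0}^{\psi=\pi/2}.$$

In the logarithmic series, each factor $\mathbf M$ comes with a factor $s^2$ and has trigonometric degree at most two in $t$. Consequently $a_k$ is a trigonometric polynomial of degree at most $k$.

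For each $\varrho<1$, Cauchy's estimate gives $|a_k(t)|\le C_\varrho\varrho^{-k}$ for all real $t$. The degree bound extends this to $|a_k(t)|\le C_\varrho\varrho^{-k}e^{k|\operatorname{Im}t|}$ for complex $t$. So $\tilde f$ is analytic in the region $|z|e^{|\operatorname{Im}t|}<1$.

The bound $|\operatorname{Im}\tilde f|\le4\pi$ persists in this region. To see this, fix real $t_0$ and $|z_0|<1$, and consider $\tilde f(t_0\pm u,z_0e^{\mathrm iu})$ for $\operatorname{Im}u\ge0$. Each term of its series is a polynomial in $w=e^{\mathrm iu}$, and the series converges uniformly for $|w|\le1$. Eq. (14) bounds its imaginary part on $|w|=1$, and the maximum principle bounds it inside. Taking $u=\mathrm i\beta$ with $\beta\ge0$ reaches every point of the region.

*Step 4: comparison of two postures.* Suppose that $p>\sigma T$. Take $x=p/T-\sigma$ and $z=x/(x+2\sigma)$. Then

$$\ln(1/z)=2\operatorname{artanh}(\sigma T/p)\ge2\sigma T/p.$$

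By Step 3, $f(\cdot,x)$ maps the strip $|\operatorname{Im}t|<2\sigma T/p$ into the strip $|\operatorname{Im}f|\le4\pi$. The Schwarz–Pick lemma bounds its derivative at real points by the ratio of the widths, which is $2\pi p/(\sigma T)$. Combining this with Eq. (15) at $t$ and at $0$ proves Eq. (13).

If $p\le\sigma T$, Eq. (13) follows directly from Eq. (15) with $x=0$. Q.E.D.

The next auxiliary inequality is a matrix counterpart of the bound on a transfer function by the sum of its Hankel singular values [14]. A proof is included for completeness.

**Lemma 3:** Let $\mathbf K$ be real and strictly lower triangular, and let $\boldsymbol\Gamma_j$ be its block with rows $>j$ and columns $\le j$. Then $\|\mathbf K\|\le4\pi\max_j\|\boldsymbol\Gamma_j\|_*$.

**Proof:** By continuity, it suffices to bound $\mathbf u^\top\mathbf{Kv}$ for unit vectors with nonzero entries. Partition $[0,1]$ into consecutive intervals $J_k$ of lengths $\mu_k=(u_k^2+v_k^2)/2$. For $0<\xi<1$, define

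$$H^\xi_{ik}=\frac{u_iv_k}{\mu_i\mu_k}\int_{J_i}\int_{J_k}\frac{\mathbb 1_{\{y<\xi<x\}}}{x-y}\,dy\,dx.$$

For $i>k$ we have $\int_0^1H^\xi_{ik}\,d\xi=u_iv_k$. Hence $\mathbf u^\top\mathbf{Kv}=\int_0^1\operatorname{tr}(\mathbf K^\top\mathbf H^\xi)\,d\xi$.

Hilbert's inequality [15] states that the kernel $1/(x+y)$ has norm $\pi$ on $L^2(0,\infty)$. The functions $\mathbb 1_{J_k}/\sqrt{\mu_k}$ are orthonormal, and $|u_k|,|v_k|\le\sqrt{2\mu_k}$. It follows that $\|\mathbf H^\xi\|\le2\pi$.

If $\xi\in J_j$, then $\mathbf H^\xi$ is supported on $i\ge j\ge k$. That part of $\mathbf K$ consists of $\boldsymbol\Gamma_{j-1}$ and one column of $\boldsymbol\Gamma_j$, with empty blocks read as zero. Its singular values sum to at most $2\max_j\|\boldsymbol\Gamma_j\|_*$. Duality between $\|\cdot\|$ and $\|\cdot\|_*$ completes the proof. Q.E.D.

**Lemma 4:** Let $t=\arctan\kappa^{-1/2}$. There are $j$ and $\boldsymbol\eta$ such that

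$$\Phi(0)-\Phi(t)\ge\ln\Big(1+\frac{(1-\kappa^{-1/2})^2}{128\pi^2}\Big).\tag{16}$$

**Proof:** Factor $\mathbf A=\mathbf F^\top\mathbf F$ with $\mathbf F$ lower triangular, and put $\mathbf G=\mathbf{FZF}^{-1}$. By Eq. (5), $\|\mathbf G\|=\sqrt\kappa$. The matrix $\mathbf G-\mathbf Z$ is strictly lower triangular.

Split all matrices after index $j$, and denote their diagonal blocks by the subscripts 1 and 2. The lower left block of $\mathbf A$ is $\mathbf F_2^\top\mathbf F_{21}$, so $\mathbf N=\mathbf F_{21}\mathbf F_1^{-1}$ has rank one. Block multiplication gives

$$\mathbf G_i=\mathbf F_i\mathbf Z_i\mathbf F_i^{-1},\qquad\|\mathbf G_i\|\le\sqrt\kappa,\qquad\mathbf G_{21}=\mathbf{NG}_1-\mathbf G_2\mathbf N.$$

Both terms of $\mathbf G_{21}$ have rank one. By *Lemma 3* applied to $\mathbf G-\mathbf Z$, the index $j$ can be chosen so that

$$\delta:=\max\{\|\mathbf{NG}_1\|,\|\mathbf G_2\mathbf N\|\}\ge\frac{\sqrt\kappa-1}{8\pi}.\tag{17}$$

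Use the coordinates $\mathbf y=(\mathbf F_1^{-1}\mathbf u,\mathbf F_2^{-1}\mathbf v)$, which do not change the ratio in Eq. (12). By Eq. (4),

$$\mathbf y^\top\mathbf A(\boldsymbol\theta)\mathbf y=\sum_{\mathbf V=\cos\boldsymbol\Theta,\ \sin\boldsymbol\Theta}\Big(\|\hat{\mathbf V}_1\mathbf u\|^2+\|\mathbf N\hat{\mathbf V}_1\mathbf u+\hat{\mathbf V}_2\mathbf v\|^2\Big),\qquad\hat{\mathbf V}_i=\mathbf F_i\mathbf V_i\mathbf F_i^{-1}.$$

At zero zigzag amplitude, this gives $e^{\Phi(0)}=1+\|\mathbf N\|^2$. Now write $c=\cos t$, $d=\sin t$ and $\mathbf U_i=c^2\mathbf I+d^2\mathbf G_i^\top\mathbf G_i$. Since $d^2=c^2/\kappa$, we have $c^2\mathbf I\le\mathbf U_i\le2c^2\mathbf I$.

*Case 1: $\delta=\|\mathbf{NG}_1\|$.* Take $\eta_k=(-1)^k$ for $k\le j$ and $\eta_k=0$ otherwise. The quadratic forms are

$$\psi=0:\quad\mathbf u^\top\mathbf U_1\mathbf u+d^2\|\mathbf{NG}_1\mathbf u\|^2+\|c\mathbf{Nu}+\mathbf v\|^2,$$

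$$\psi=\tfrac\pi2:\quad\mathbf u^\top\mathbf U_1\mathbf u+c^2\|\mathbf{Nu}\|^2+\|d\mathbf{NG}_1\mathbf u+\mathbf v\|^2.$$

Eliminating $\mathbf v$ and using $\operatorname{rank}\mathbf N=1$ gives

$$e^{\Phi(t)}=\frac{1+c^2\operatorname{tr}(\mathbf{NU}_1^{-1}\mathbf N^\top)}{1+d^2\operatorname{tr}(\mathbf{NG}_1\mathbf U_1^{-1}\mathbf G_1^\top\mathbf N^\top)}\le\frac{1+\|\mathbf N\|^2}{1+\delta^2/(2\kappa)}.\tag{18}$$

*Case 2: $\delta=\|\mathbf G_2\mathbf N\|$.* Take $\eta_k=(-1)^k$ for $k>j$ and $\eta_k=0$ otherwise. Subtract $\psi$ from all angles, which leaves $\mathbf A(\boldsymbol\theta)$ unchanged. The forms are

$$\psi=0:\quad\|\mathbf u\|^2+\|\mathbf{Nu}+c\mathbf v\|^2+d^2\|\mathbf G_2\mathbf v\|^2,$$

$$\psi=\tfrac\pi2:\quad\|\mathbf u\|^2+c^2\|\mathbf v\|^2+\|d\mathbf G_2\mathbf v-\mathbf{Nu}\|^2.$$

Both have $\mathbf v$-block $\mathbf U_2$. The Schur complement of this block in the second form is at most $\mathbf I+\mathbf N^\top\mathbf N$. In the first form it equals

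$$\mathbf I+\mathbf N^\top\Big(\mathbf I-\big(\mathbf I+\mathbf G_2^\top\mathbf G_2/\kappa\big)^{-1}\Big)\mathbf N\ \ge\ \mathbf I+\frac{\mathbf N^\top\mathbf G_2^\top\mathbf G_2\mathbf N}{2\kappa}.$$

Taking determinants gives the same upper bound on $e^{\Phi(t)}$ as in Eq. (18).

In both cases $\Phi(0)-\Phi(t)\ge\ln(1+\delta^2/(2\kappa))$. Eq. (17) now gives Eq. (16). Q.E.D.

**Proof of Theorem 2:** Let a controller have rate $\sigma$, and take $j,\boldsymbol\eta,t$ from *Lemma 4*. For $\kappa\ge9$, the right side of Eq. (16) exceeds $3.5\cdot10^{-4}$. Apply *Lemma 2* with $p=14$, for which $32\operatorname{artanh}(e^{-14})<3\cdot10^{-5}$. Since $t\le\kappa^{-1/2}$,

$$3.2\cdot10^{-4}\le\frac{28\pi}{\sigma T\sqrt\kappa}.$$

Hence $\sigma T\sqrt\kappa<3\cdot10^5$. Q.E.D.

**Remark 2:** The proof assumes no bound on controller order, control effort, sensitivity peak or noise amplification. The limit comes from the delay and the variation of inertia alone.

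The conventional controller can now be compared with this limit.

**Theorem 3:** For every arm of Section II with $\kappa\ge9$, the first-order ABC with scalar gains satisfies $1/(20\kappa)\le\sigma_1T\le3/\kappa$.

**Proof:** *Upper bound.* We use a classical Hermite–Biehler argument. Let $F(p)=P(p)e^p+R(p)$, with real polynomials and $\deg R<\deg P$. Suppose that $F$ has no zero in $\operatorname{Re}p>-a$. Then, in that half-plane,

$$\operatorname{Re}(F'/F)\ge\tfrac12.\tag{19}$$

Indeed, after a real shift it suffices to prove this on the imaginary axis when $F$ has no zero in $\operatorname{Re}p\ge0$. There $e^pF(-p)/F(p)$ is analytic and bounded, and it has modulus one on the axis. Hence $e^x|F(-x+\mathrm iy)|\le|F(x+\mathrm iy)|$ for $x\ge0$. Differentiating the logarithms at $x=0$ gives Eq. (19). In particular, $F'$ has no zero in the half-plane. It has the same form as $F$, so the argument can be repeated.

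Let the controller have rate $\sigma$, and let $\alpha$ be $\alpha_{\min}$ or $\alpha_{\max}$. With $p=sT$, Eq. (10) shows that

$$F(p)=p^3e^p+\alpha\big(k_2Tp^2+k_1T^2p+k_0T^3\big)$$

has no zero in $\operatorname{Re}p>-\sigma T$. Therefore

$$F''(p)=w(p)+\beta,\qquad w(p)=p(p^2+6p+6)e^p,\qquad\beta=2\alpha k_2T>0,$$

has no zero there and also satisfies Eq. (19).

For $y>0$, the argument of $w(\mathrm iy)$ starts at $\pi/2$ and exceeds $\pi$ at $y=1$. So for some $y_0\in(0,1)$ we have $w(\mathrm iy_0)=-\beta_0$, with $0<\beta_0\le\sqrt{61}<8$. The zeros of $w$ are real and nonpositive, which gives $\operatorname{Re}(w'/w)>0$ at $\mathrm iy_0$. Hence $\operatorname{Re}w'(\mathrm iy_0)<0$. Eq. (19) for $F''$ then forces $\beta<\beta_0<8$.

Applying this to $\alpha_{\max}$ and using *Property 3* gives

$$\beta_{\min}:=2\alpha_{\min}k_2T<8/\kappa<0.9.$$

For $\alpha=\alpha_{\min}$, the function $F''(-u)$ must stay positive on $0\le u<\sigma T$. If also $u\le0.3$, then

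$$\beta_{\min}>u(6-6u+u^2)e^{-u}\ge3u.$$

This excludes $\sigma T>0.3$. It then gives $3\sigma T\le\beta_{\min}<8/\kappa$.

*Lower bound.* Take $\mathbf M_{\mathbf n}^\star$, $g=1/(10\kappa T)$, $K_D=2g$ and $K_P=g^2$. A zero of Eq. (10) is nonzero and satisfies

$$(1+g/s)^3=1-e^{sT}/\alpha,\qquad\alpha\in[1,\kappa].$$

Suppose that $\operatorname{Re}s>-g/2$. Then the left side has modulus greater than one. If $|s|T\le1/2$, the right side has modulus less than one, because $e^{1/2}<2\cos(1/2)$. If $|s|T>1/2$, then

$$|(1+g/s)^3-1|\le(1+0.2/\kappa)^3-1\le0.728/\kappa<|e^{sT}|/\alpha.$$

Both cases are impossible, so the controller has rate $g/2$. Q.E.D.

**Theorem 4:** For every arm of Section II, there are scalar gains $K_D,K_P>0$ and a stable, strictly proper second-order filter with $Q(0)=1$ such that the ABC with $\mathbf M_{\mathbf n}^\star$ has rate $\sigma=1/(64T\sqrt\kappa)$. With $\omega=1/(2T)$, it is given by

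$$k(s)=\frac{(s+\omega)(s+2\sigma)^2}{5T\kappa\,s(s+20\sigma)}.\tag{20}$$

**Proof:** For $0\le T'\le T$, put

$$L(s)=\frac{(s+\omega)(s+2\sigma)^2e^{-sT'}}{5Ts^3(s+20\sigma)}.$$

With delay $T'$, Eq. (10) does not vanish at $s=0$. Elsewhere in $\mathbb H_\sigma$ it vanishes only if $L(s)=-\kappa/\alpha\in[-\kappa,-1]$. We exclude this in three regions. In $\mathbb H_\sigma$, both $|s+2\sigma|$ and $|s+20\sigma|$ are at least $|s|$. Also $\sigma T\le1/64$.

If $0<|s|\le10\sigma$, then

$$|L|\ge\frac{(31/32)e^{-10/64}}{3000\,\sigma^2T^2}>\kappa.$$

If $|s|\ge\omega$, then

$$|L|\le\tfrac45\big(\tfrac{17}{16}\big)^2e^{1/64}<1.$$

Finally, let $10\sigma<|s|<\omega$. If $s$ is real, then $L>0$. By symmetry, assume that $y=\operatorname{Im}s>0$. Put $\vartheta(u)=\arg(s+u\sigma)\in(0,\pi)$, which decreases in $u$. One value of the phase of $L$ is

$$\phi=\big[\arg(s+\omega)-T'y\big]-\Lambda,\qquad\Lambda=3\vartheta(0)-2\vartheta(2)+\vartheta(20).$$

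Monotonicity of $\vartheta$ gives $\phi<0$. The bracket is nonnegative, since $\arg(s+\omega)\ge y/|s+\omega|\ge Ty$. Next,

$$\Lambda=2\vartheta(1)+3[\vartheta(0)-\vartheta(1)]+[\vartheta(1)-\vartheta(2)]-[\vartheta(2)-\vartheta(20)].$$

Let $R=|s|/\sigma>10$. For $u\ge0$ we have $-\vartheta'(u)=(y/\sigma)/|s/\sigma+u|^2$ and $R^2-1\le|s/\sigma+u|^2\le(R+u)^2$. Since $\vartheta(1)<\pi/2$,

$$\Lambda<\pi+\frac y\sigma\Big(\frac4{R^2-1}-\frac{18}{(R+2)(R+20)}\Big)<\pi.$$

The last step uses $14R^2-88R-178>0$. Hence $-\pi<\phi<0$, and $L$ is not real. This proves the rate.

It remains to realize Eq. (20) as an ABC. The case $T'=0$, $\alpha=1$ shows that the following real monic quartic is Hurwitz. It therefore factors with positive coefficients:

$$s^3(s+20\sigma)+\frac{(s+\omega)(s+2\sigma)^2}{5T\kappa}=(s^2+K_Ds+K_P)(s^2+g_1s+g_0).$$

Set

$$Q(s)=\frac{(g_1-20\sigma)s+g_0}{s^2+g_1s+g_0}.$$

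Substitution into Eq. (9) gives Eq. (20). Q.E.D.

**Remark 3:** This controller keeps the integral action of the conventional DOb and needs only position and velocity. It also obeys the rule $\mathbf M_{\mathbf n}\ge\mathbf M(\mathbf q)$ of [2]. The controller in *Theorem 1* has a better constant, but it is irrational and is not designed for integral action. The constants in *Theorems 2–4* have not been optimized, and *Theorem 1* gives the better numerical bounds for short arms.

## V. EXAMPLES

### A. Two Links with a Heavy Payload

Place point masses in the ratio $m_1:m_2=400:9801$ at the ends of two links. Then $A_{12}/\sqrt{A_{11}A_{22}}=99/101$, so $\kappa=100$ and $r=9/11$. For $T=1$ ms, *Theorems 1* and *3* give

$$\sigma_1\le30\ \mathrm s^{-1},\qquad100\ \mathrm s^{-1}\le\sigma^\star\le154\ \mathrm s^{-1}.$$

No choice of bandwidth, scalar PD gains and nominal inertia matrix brings the conventional controller within a factor of three of the optimum.

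### B. A Chain of Uniform Rods

Take $n\ge3$ uniform rods of unit mass and length. For $\mathbf y=(1,\dots,1)^\top$, we have $\mathbf y^\top\mathbf{Ay}=n^3/3$ and $\mathbf y^\top\mathbf{ZAZy}=n/3$. The centroidal inertias give $\mathbf A\ge\mathbf I/12$, and $\operatorname{tr}\mathbf A\le n^2/2$. Hence $n^2\le\kappa\le6n^2$, which gives the following orders.

| Controller class | Best worst-posture rate |
|---|---|
| First-order ABC, scalar gains, any $\mathbf M_{\mathbf n}$ | $\Theta\big(1/(n^2T)\big)$ |
| Second-order ABC | $\Theta\big(1/(nT)\big)$ |
| All posture-independent LTI controllers | $\Theta\big(1/(nT)\big)$ |

For this family, the upper bound in *Theorem 1* does not tend to zero as $n$ grows. The last row requires *Theorem 2*.

## VI. CONCLUSION

For horizontal, frictionless planar arms with slender links and $\kappa\ge9$, the best worst-posture local decay rate of a fixed LTI controller has order $1/(T\sqrt\kappa)$, uniformly in the number of links. Optimizing the nominal inertia, bandwidth and scalar gains of the conventional ABC gives only order $1/(T\kappa)$. A second-order DOb closes this gap up to a constant factor. Any further improvement in order must leave the controller class of Section III-A, for example by scheduling the controller on the posture.

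The sharp asymptotic constant has been found only for two links. Spatial arms, joint limits and reflected rotor inertia are not covered, and neither is the best rate under an additional noise constraint.
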